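\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\PSB}{PSB}
\DeclareMathOperator{\PYR}{PYR}
\DeclareMathOperator{\ATSP}{ATSP}
\newcommand{\vt}{\mathbf{v}}
\newcommand{\up}{\overleftarrow{1\,1}}
\newcommand{\dn}{\overrightarrow{0\,0}}

\begin{document}

\title{Short proofs for the 1-skeleton of the polytope of pyramidal tours with step-backs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short proofs for the polytope of pyramidal tours with step-backs}
\institute{}
\maketitle

\begin{abstract}
A pyramidal tour with step-backs goes up from city $1$ to city $n$ and then down again, except that disjoint pairs of consecutive cities may be visited in inverted order. Let $\PSB(n)$ be the convex hull of the characteristic vectors of these tours in the complete digraph on $n\ge3$ cities. Nikolaev derived from a detailed adjacency criterion that the 1-skeleton of $\PSB(n)$ has clique number $\Theta(n^2)$.

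We give a short proof that needs no adjacency criterion and yields the explicit bounds $\lfloor n^2/4\rfloor$ and $6n^2$. The upper bound comes from one observation: in the prefix tree of a clique, different branching nodes have different dynamic programming states. We also give short self-contained proofs of Nikolaev's two other results: adjacency can be tested in linear time, and the diameter is at most $4$.

\keywords{Pyramidal tour with step-backs \and 1-skeleton \and Vertex adjacency \and Graph diameter \and Clique number}
\end{abstract}

\section{Introduction}

The vertices and edges of a polytope $P$ form a graph, the \textit{1-skeleton} of $P$. Three questions about this graph are traditional in combinatorial optimization.

The first is how to decide whether two vertices are \textit{adjacent}, that is, joined by an edge. The second is the \textit{diameter}, the largest distance between two vertices. Both matter for algorithms that walk along edges \cite{GP85}. The third is the \textit{clique number} $\omega(P)$, the largest size of a set of pairwise adjacent vertices. Bondarenko used it to bound from below the running time of a class of comparison-based algorithms \cite{B83}.

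Nikolaev \cite{N22} addressed all three questions for the polytope $\PSB(n)$ of pyramidal tours with step-backs. Our main aim is a simpler proof of his estimate $\omega(\PSB(n))=\Theta(n^2)$. We prove that
\[
\lfloor n^2/4\rfloor\le\omega(\PSB(n))\le 6n^2\qquad(n\ge3).
\]
The proof (Theorem~\ref{thm:clique}) uses only the encoding of tours in Section~\ref{sec:encoding} and the exchange of prefixes in Lemma~\ref{lem:exchange}. The rest of Sections~\ref{sec:adjacency} and~\ref{sec:main} reproves the other two theorems of \cite{N22} and is not needed for the clique number.

\section{Traveling salesperson polytope}

Let $K_n=(V,E)$ be the complete digraph without loops on the \textit{cities} $1,\dots,n$. Throughout, $n\ge3$. We regard a Hamiltonian tour $x$ as a set of edges and write $\vt(x)\in\{0,1\}^E$ for its characteristic vector. The convex hull of all these vectors is the \textit{asymmetric traveling salesperson polytope} $\ATSP(n)$.

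The 1-skeleton of $\ATSP(n)$ has diameter at most $2$ \cite{PR74}, but is otherwise complicated. Recognizing non-adjacent vertices is NP-complete \cite{P78}, and the clique number is superpolynomial \cite{B83}. This suggests looking at classes of tours over which one can optimize in polynomial time.

\section{Pyramidal tours}

Write $\tau(i)$ for the successor of city $i$ in a Hamiltonian tour. A \textit{peak} is a city $i$ that is larger than both $\tau^{-1}(i)$ and $\tau(i)$. The tour is \textit{pyramidal} if it has no peak other than $n$ \cite{AK68}. A peak $i$ is a \textit{step-back peak} if it has one of the two types
\[
\text{(I)}\quad \tau(i)=i-1,\ \ \tau^{2}(i)>i;
\qquad\qquad
\text{(II)}\quad \tau^{-1}(i)=i-1,\ \ \tau^{-2}(i)>i.
\]
If every peak other than $n$ is a step-back peak, we have a \textit{pyramidal tour with step-backs} \cite{EOO98}. Dynamic programming finds a cheapest tour of either class in $O(n^2)$ time \cite{EOO98,GLS85}. The convex hulls of the characteristic vectors of the two classes are denoted by $\PYR(n)$ and $\PSB(n)$. From now on, \textit{tour} means a pyramidal tour with step-backs. We call tours adjacent if their vertices are adjacent in $\PSB(n)$.

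Bondarenko and Nikolaev \cite{BN18} studied the undirected version of $\PYR(n)$. They obtained a linear-time adjacency test, diameter $2$ for $n\ge6$, and clique number $\Theta(n^2)$. For $\PSB(n)$, Nikolaev \cite{N19} proved by a long case analysis an adjacency criterion with twelve kinds of blocks and four cases. The three theorems of \cite{N22} all rest on this criterion. The upper bound on the clique number takes four further steps, in which exceptional tours are twice discarded and the remaining ones are classified by where their encodings coincide. We neither use nor reprove the block criterion.

Several of our ingredients are known. The encoding comes from \cite{N19}, and the states are the usual ones of dynamic programming for pyramidal tours \cite{EOO98,GLS85}. Lemma~\ref{lem:exchange} is the familiar exchange of two paths at a common node of an acyclic network; see Doignon and Saito \cite[Proposition~4.2]{DS22}. In that setting, a count analogous to ours follows from the theorem of Danilov, Karzanov and Koshevoy \cite{DKK12} that pairwise coherent paths span a simplicial cone. The complementation in Lemma~\ref{lem:criterion} is standard for equality constrained $0/1$ polytopes \cite{MT95}, and is used for pyramidal tours in \cite{BN18}. Our large clique is, for even $n$, the one in \cite{N22}, and the diameter proof follows the route of \cite{N22} with a different intermediate tour. What we add is the count of branching prefixes, the description of tours in Lemma~\ref{lem:description}, and direct proofs of the required adjacencies.

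\section{Pyramidal encoding}\label{sec:encoding}

Take an alphabet of four letters: $1$ and $0$ of width one, and $\up$ and $\dn$ of width two. A \textit{code} is a word of total width $n-2$. Its letters divide the cities $2,\dots,n-1$ into intervals, which we call single and double \textit{cells}. The cells marked $1$ or $\up$ are \textit{ascending}, and the others are \textit{descending}.

The tour of a code leaves city $1$, passes the ascending cells from left to right, visits $n$, passes the descending cells from right to left, and returns to $1$. Inside a double cell it follows the arrow, against the direction of travel. For example, with $n=9$,
\[
\langle\,0,\ \up,\ 1,\ \dn,\ 1\,\rangle
\qquad\text{gives the tour}\qquad 1,4,3,5,8,9,6,7,2 .
\]
This is the encoding of \cite{N19}. For completeness we check it against the definition.

\begin{lemma}\label{lem:code}
This rule is a bijection between codes and tours.
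\end{lemma}

\begin{proof}
In the tour of a code, the peaks other than $n$ are the larger cities of the double cells, and these are step-back peaks.

Conversely, take a tour and consider its path from $1$ to $n$. Each maximal decreasing stretch of this path starts at a step-back peak. If that peak $i$ has type~(I), the stretch is the single edge $(i,i-1)$. No peak on the path has type~(II): just before the first such peak, the path would drop by at least two, in a stretch that starts at an earlier peak. So the inner cities of the path split into single cities and pairs $(i,i-1)$, joined by increasing edges. These are the ascending cells. Reversing the tour swaps the two types, so the descending cells are read off in the same way from the path from $n$ to $1$. \qed
\end{proof}

We identify tours with their codes. For $1\le k\le n-1$, the \textit{cut} $k$ separates the cities $1,\dots,k$ from the others. For $w\in\mathbb R^E$ put
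\[
s_k(w)=-1+\sum_{i\le k<j}w_{ij}.
\]
A tour $x$ crosses the cut $k$ twice in each direction if $\{k,k+1\}$ is a double cell, and once in each direction otherwise. Hence
\begin{equation}\label{eq:s}
s_k(\vt(x))=\begin{cases}1,&\text{if $\{k,k+1\}$ is a double cell of $x$,}\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
In particular, $\PYR(n)$ is the face of $\PSB(n)$ on which all $s_k$ vanish.

\section{Vertex adjacency}\label{sec:adjacency}

A face that contains the midpoint of a segment in the polytope contains the whole segment. Therefore tours $x$ and $y$ are not adjacent if
\begin{equation}\label{eq:mid}
\vt(x)+\vt(y)=\vt(z)+\vt(t)\quad\text{for some tours $z,t$ with $z\notin\{x,y\}$.}
\end{equation}

Split a code as $pq$, where the prefix $p$ covers the cities $2,\dots,k$ (so $k=1$ if $p$ is empty). The tour passes the cities $1,\dots,k$ in one piece, along a path that depends only on $p$. This path starts at some city $d$, goes down to $1$, and goes up to some city $a$. We call $\sigma(p)=(k,a,d)$ the \textit{state} of $p$.

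\begin{lemma}\label{lem:exchange}
Let $pq$ and $p'q'$ be codes with $\sigma(p)=\sigma(p')$. If $p\ne p'$ and $q\ne q'$, then these tours are not adjacent.
\end{lemma}

\begin{proof}
The edges of $pq$ within $\{1,\dots,k\}$ depend only on $p$. The other edges lead from $a$ through the cities $k+1,\dots,n$ to $d$, and depend only on $\sigma(p)$ and $q$. Since $p$ and $p'$ have the same state, $pq'$ and $p'q$ are codes and
\[
\vt(pq)+\vt(p'q')=\vt(pq')+\vt(p'q).
\]
As $pq'$ differs from both $pq$ and $p'q'$, this is \eqref{eq:mid}. \qed
\end{proof}

This sufficient condition is all that the clique number requires. For an exact adjacency test, we describe tours by affine functions with two values. A \textit{cycle cover} is a vector $w\in\{0,1\}^E$ with exactly one outgoing and one incoming edge at each city. Put $e_k(w)=w_{k,k+1}+w_{k+1,k}$. Let $\Phi$ consist of the coordinates $w_{ij}$ and the functions
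\[
s_k,\quad e_k,\quad e_k-s_k\quad(1\le k\le n-1),
\qquad\quad s_k+s_{k+1}\quad(1\le k\le n-2).
\]

\begin{lemma}\label{lem:description}
A cycle cover $w$ is the characteristic vector of a tour if and only if $f(w)\in\{0,1\}$ for all $f\in\Phi$.
\end{lemma}

\begin{proof}
Necessity follows from \eqref{eq:s}, because double cells are disjoint, each contains an edge of the tour, and a tour has no cycle of length two.

For sufficiency, let $\tau$ be the permutation given by $w$. We define peaks of $\tau$ as for Hamiltonian tours and write $s_k$ for $s_k(w)$. For $1<i<n$, the difference $s_i-s_{i-1}$ is $-1$ if $i$ is a peak, $+1$ if both $\tau(i)$ and $\tau^{-1}(i)$ exceed $i$, and $0$ otherwise.

Let $i<n$ be a peak. Then $s_{i-1}=1$. Since $s_1=0$, we have $i\ge3$, and the condition on $s_{i-2}+s_{i-1}$ gives $s_{i-2}=0$. So the successor and the predecessor of $i-1$ both exceed $i-1$. Also $e_{i-1}(w)=1$, so exactly one of them is $i$ and the other exceeds $i$. Thus $i$ is a step-back peak, and its cycle contains a larger city.

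The largest city of any cycle is a peak, so it must be $n$. Hence $\tau$ is a single cycle, and it is a tour. \qed
\end{proof}

Given distinct tours $x$ and $y$, call a cycle cover $w$ \textit{compatible} with them if
\[
f(w)\in\{f(\vt(x)),\,f(\vt(y))\}\qquad\text{for all } f\in\Phi.
\]
By Lemma~\ref{lem:description}, a compatible cover is a tour. It lies in $x\cup y$ and contains $x\cap y$.

\begin{lemma}\label{lem:criterion}
Distinct tours $x$ and $y$ are adjacent if and only if $\vt(x)$ and $\vt(y)$ are the only cycle covers compatible with them.
\end{lemma}

\begin{proof}
Every $f\in\Phi$ takes only the values $0$ and $1$ on tours. Fixing each $f$ that has the same value on $x$ and $y$ at that value therefore defines a face of $\PSB(n)$. Its vertices are the compatible covers. If there are only two, this face is an edge.

Suppose that $\vt(z)$ is a third compatible cover, and put $w=\vt(x)+\vt(y)-\vt(z)$. Each $f\in\Phi$ is affine, so
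\[
f(w)=f(\vt(x))+f(\vt(y))-f(\vt(z))\in\{f(\vt(x)),\,f(\vt(y))\}.
\]
In particular $w$ is a $0/1$ vector, and it clearly satisfies the degree equations. By Lemma~\ref{lem:description}, $w=\vt(t)$ for a tour $t$, and \eqref{eq:mid} applies. \qed
\end{proof}

\begin{theorem}\label{thm:linear}
Given two tours, as codes or as lists of cities, one can decide in $O(n)$ time whether they are adjacent in $\PSB(n)$.
\end{theorem}

\begin{proof}
Let the tours be $x\ne y$, and let $C_k$ be the set of edges of $x\cup y$ that cross the cut $k$ in either direction. Then $|C_k|\le8$. The sets $C_{k-1}$ and $C_k$ differ only in edges at city $k$, so one sweep computes them all.

Each edge of $x\cup y$ lies in $C_k$ for a nonempty interval of values of $k$. So choosing a subset of $x\cup y$ amounts to choosing sets $Z_k\subseteq C_k$ such that $Z_k$ and $Z_{k+1}$ agree on $C_k\cap C_{k+1}$. Every degree equation and every compatibility condition on this subset involves only the edges of $C_k\cup C_{k+1}$ for some $k$, and there are $O(1)$ conditions for each $k$.

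Form a layered graph whose layer $k$ consists of the at most $2^8$ subsets of $C_k$. Join $Z_k$ to $Z_{k+1}$ if they agree on $C_k\cap C_{k+1}$ and satisfy the conditions for $k$. This takes $O(n)$ time. The paths that go forward from the first layer to the last correspond bijectively to the compatible covers. Count them layer by layer, replacing any count above $3$ by $3$. By Lemma~\ref{lem:criterion}, the tours are adjacent exactly when the total is $2$. \qed
\end{proof}

\section{Graph diameter and clique number}\label{sec:main}

\begin{theorem}\label{thm:diameter}
For $n\ge3$, any two vertices of $\PSB(n)$ are at distance at most $4$ in the 1-skeleton.
\end{theorem}

\begin{proof}
We show that every tour $x$ is within distance $2$ of the tour $u$ that visits $1,2,\dots,n$ in this order. Let $\hat x$ be the pyramidal tour whose ascending cities are the descending cities of $x$.

The edge of $x$ inside any double cell also belongs to $\hat x$. Contract all these edges. Then $x$ becomes a directed cycle on at least three nodes, and $\hat x$ becomes the same cycle reversed. A tour compatible with $x$ and $\hat x$ contains the contracted edges, so it becomes a Hamiltonian cycle in the union of the two opposite cycles. That union has no third Hamiltonian cycle. By Lemma~\ref{lem:criterion}, $x$ and $\hat x$ are adjacent.

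Now suppose that $\hat x\ne u$. A tour compatible with $\hat x$ and $u$ is pyramidal by \eqref{eq:s}, so it is determined by its decreasing path from $n$ to $1$. The only decreasing edge of $u$ is $(n,1)$. Hence this path is that of $u$ or that of $\hat x$, and these two tours are adjacent as well. \qed
\end{proof}

We come to the main result.

\begin{theorem}\label{thm:clique}
For $n\ge3$,
\[
\lfloor n^2/4\rfloor\le\omega(\PSB(n))\le 6n^2 .
\]
In particular, $\omega(\PSB(n))=\Theta(n^2)$.
\end{theorem}

\begin{proof}
\textit{Upper bound.}
Let $Y$ be a nonempty set of codes of pairwise adjacent tours. Their prefixes form a rooted tree, in which a child extends its parent by one letter. The leaves are the words of $Y$. Call a prefix \textit{branching} if it has at least two children.

Different branching prefixes have different states. Indeed, suppose that $p\ne p'$ are branching and $\sigma(p)=\sigma(p')$. Pick a word $p'q'\in Y$. At least two words of $Y$ begin with $p$, so one of them is $pq$ with $q\ne q'$. By Lemma~\ref{lem:exchange}, $pq$ and $p'q'$ are not adjacent, a contradiction.

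In a state $(k,a,d)$ we have $a,d\le k\le n-1$. Moreover $k\le\max(a,d)+1$, since the last cell of a nonempty prefix contains $a$ or $d$. So there are at most $2(n-1)^2$ states, and at most that many branching prefixes. Each has at most four children, whence
\[
|Y|\le 1+3\cdot2(n-1)^2\le 6n^2 .
\]

\textit{Lower bound.}
Put $m=\lfloor n/2\rfloor$. Let $F$ be the face of $\PYR(n)$ on which $w_{ij}=0$ for all edges $(i,j)$ with $j\ge i+2$ that do not cross the cut $m$. A pyramidal tour is determined by its increasing path from $1$ to $n$, which crosses this cut once. So the vertices of $F$ are the pyramidal tours with increasing paths
\[
1,2,\dots,a,\ b,b+1,\dots,n\qquad(1\le a\le m<b\le n).
\]
The edge $(a,b)$ belongs to exactly one of these tours, so their vectors are affinely independent. Thus $F$ is a simplex with $m(n-m)=\lfloor n^2/4\rfloor$ vertices. Since $\PYR(n)$ is a face of $\PSB(n)$, so is $F$, and its vertices form a clique. \qed
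\end{proof}

\section{Conclusion}

Table~\ref{tab:summary} lists the three results and the ingredients of their proofs.

\begin{table}[h]
\centering
\caption{The 1-skeleton of $\PSB(n)$, $n\ge3$}\label{tab:summary}
\begin{tabular}{l|c|l}
Characteristic & Result & ~Ingredients besides the encoding\\ \hline
Adjacency test~ & $O(n)$ time & ~Lemmas~\ref{lem:description} and~\ref{lem:criterion}, counting paths\\
Diameter & $\le4$ & ~Lemma~\ref{lem:criterion}, reversing the order of cells\\
Clique number & ~between $\lfloor n^2/4\rfloor$ and $6n^2$~ & ~Lemma~\ref{lem:exchange}, a simplex face
\end{tabular}
\end{table}

It was observed in \cite{BN18,N22} that the clique number has the same order as the running time of dynamic programming. The proof of Theorem~\ref{thm:clique} gives a reason for the upper bound: a clique can branch at each state only once. We have not determined the exact clique number or the exact diameter.

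\end{document}
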